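# Learning Minimax Estimators in a Dimension-Free Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A minimax estimator can be learned by alternating two subroutines: one returns the Bayes estimator of a prior, and the other finds parameters at which the current estimators perform badly. We ask whether the number of alternations has to grow with the size of the problem. For the Gaussian sequence model it does not. For every compact convex parameter set, we give an explicit algorithm whose worst-case risk is within a factor $1+\epsilon$ of the minimax risk after $\mathrm{poly}(1/\epsilon)$ rounds, regardless of the dimension, diameter and shape of the set. Each Bayes estimator is applied at a slightly increased, random noise level. With the same device, a variant of the perturbed-leader algorithm of Gupta, Suggala, Prasad, Netrapalli and Ravikumar attains the minimax risk per coordinate to within $\epsilon$ in $O(\epsilon^{-4})$ rounds, on any convex set of radius $O(\sqrt d)$. This extends to linear regression. In contrast, methods that treat parameters as unstructured labels need an unbounded number of rounds.

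## 1 Introduction

Suppose we observe $X\sim\mathcal N(\theta,I_d)$ and know that $\theta$ lies in a convex set $\Theta$. This model covers bounded normal means, smoothness classes and shape-constrained regression. Let $R^*$ be its minimax risk under squared error. The Bayes estimator of a least favorable prior (LFP) attains $R^*$, but an LFP is rarely known. General methods therefore either give up the exact constant or search for a prior iteratively.

**Geometric Estimators.** Le Cam [1], Birgé [2] and Yang and Barron [3] build estimators from packings of the parameter set. Chatterjee [4] showed that least squares can be far from minimax on a convex set, and asked for an estimator that is always minimax up to a constant factor. Neykov [5] gave one, and characterized $R^*$ up to constants by local entropy. These constructions do not attain the exact constant, which is known for special families such as Pinsker's ellipsoids [6].

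**Minimax Estimation via Repeated Play.** Gupta et al. [7] attain the exact constant by solving the game between the statistician and nature. In each round, nature forms a prior by Follow the Perturbed Leader (FTPL), and the statistician responds with its Bayes estimator. For a ball of radius $B$, even after reducing the problem by symmetry, their bound on the excess risk after $T$ rounds is $\tilde O(B^2(B+1)/\sqrt T)$. When $B\asymp\sqrt d$ we have $R^*\asymp d$, so relative error $\epsilon$ calls for about $d/\epsilon^2$ rounds.

Later work applies mirror ascent to a grid of $N$ parameters [8, 9]. If risks are bounded by $H$, it reaches additive error $\Delta$ in $O(H^2\Delta^{-2}\log N)$ rounds. For a grid on the same ball, this bound is again at least of order $d/\epsilon^2$. Optimism [10] and Gaussian perturbations [11, 12] give other guarantees for FTPL, which involve the dimension or a Gaussian width. Some such dependence is inherent in worst-case regret bounds, since regret over $2^{\Omega(d)}$ well-separated actions can be linear for $\Omega(d)$ rounds.

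The number of rounds matters because the rounds are nested. Each prior is defined through the risks of earlier estimators, which are defined through earlier priors. Must this nesting become deeper as the problem becomes larger?

**This Work.** We show that it need not.

- For **every** compact convex $\Theta$, a greedy algorithm attains risk $(1+\epsilon)R^*$ in $\mathrm{poly}(1/\epsilon)$ rounds. When $R^*\ge1$, the number is $O(\epsilon^{-6}\log(1/\epsilon))$. The total number of subroutine calls is also bounded independently of $d$.
- For convex sets of radius $K\sqrt d$, FTPL with a modified perturbation attains risk $R^*+10\epsilon d$ in $\lceil K^2\epsilon^{-4}\rceil$ rounds. No symmetry is needed, and a similar result holds for linear regression.
- A method that sees only the risks at $N$ labelled parameters can need $\Omega(\log N/\log\log N)$ rounds to come within a factor $3/2$ of $R^*$.

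To our knowledge, these are the first round bounds for the exact minimax constant over general convex sets that do not grow with the problem. They are not polynomial-time guarantees, since the subroutines can be expensive.

The starting point is Verdú's identity [13] between relative entropy and the cost of using the wrong prior. No and Weissman [14] used identities of this kind to identify minimax *causal* filtering with channel capacity. They also observed that the identification fails for ordinary estimation. We apply the identity on a short interval of noise levels, where it controls the ordinary minimax risk.

**Outline.** Section 2 sets up the problem, and Section 3 introduces smoothed Bayes estimators. Section 4 presents the main algorithm. Sections 5 and 6 treat FTPL and linear regression, Section 7 gives the lower bound, and Section 8 discusses open problems. Proofs are in the Appendix.

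## 2 Background and Problem Setup

### 2.1 Statistical Games

Let $\Theta\subset\mathbb R^d$ be nonempty, compact and convex. Priors are probability measures on $\Theta$. Define
$$R(\hat\theta,\theta)=\mathbb E\|\hat\theta(X)-\theta\|^2,\qquad R(\hat\theta,Q)=\int R(\hat\theta,\theta)\,dQ(\theta),$$
$$r(Q)=\inf_{\hat\theta}R(\hat\theta,Q),\qquad R^*=\inf_{\hat\theta}\sup_{\theta\in\Theta}R(\hat\theta,\theta).$$
Then $r(Q)\le R^*\le d$. The estimators in our algorithms take values in $\Theta$, so their risks are continuous in $\theta$. We write $\mathbb B(x,a)$ for a closed Euclidean ball and $\delta_x$ for a point mass. The letter $C$ denotes universal constants that may change from line to line.

### 2.2 Rounds and Oracles

In round $t$, an algorithm submits one prior $P_t$ to a minimization oracle and receives an estimator $\hat\theta_t$. Put
$$G_0=0,\qquad G_t(\theta)=\sum_{i\le t}R(\hat\theta_i,\theta).$$
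To form the next prior, the algorithm calls a maximization oracle on $G_t$. In Section 4 this oracle maximizes $G_t$ over the intersection of $\Theta$ with a ball and some half-spaces. In Section 5 it maximizes a perturbation of $G_t$ over $\Theta$.

As in [7], the output is $\hat\theta_{\rm AVG}=T^{-1}\sum_{t\le T}\hat\theta_t$. By convexity of the loss,
$$R(\hat\theta_{\rm AVG},\theta)\le G_T(\theta)/T. \tag{1}$$

## 3 Smoothed Bayes Estimators

For $s\in(0,1]$, let $X_s=\sqrt s\,X+\sqrt{1-s}\,Z$, where $Z$ is an independent standard Gaussian vector. Thus $X_s\sim\mathcal N(\sqrt s\,\theta,I)$. For a prior $P$, let $m_P^s$ be the marginal law of $X_s$, and let $\mu_P^s(y)=\mathbb E_P[\theta\mid X_s=y]$. Up to a factor $\sqrt s$, this is the ordinary Bayes estimator of a rescaled copy of $P$.

**Definition 3.1 (Minimization Oracle).** Fix $\epsilon\in(0,1/2]$. Given $P$, the oracle returns the *smoothed Bayes estimator*
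$$\hat\theta_P(X)=\frac1\epsilon\int_{1-\epsilon}^1\mathbb E\big[\mu_P^s(X_s)\mid X\big]\,ds .$$

Averaging Bayes rules over the amount of data is familiar from density estimation [3], and random noise levels are used in stochastic localization [15]. Here the averaging makes the estimator insensitive to its prior.

Set $\eta=\epsilon/2$ and fix $\theta_0\in\Theta$. For a prior $Q$, let $Q^\circ$ be the law of $\theta_0+\sqrt{1-\epsilon}\,(\theta-\theta_0)$ when $\theta\sim Q$. By convexity, $Q^\circ$ is a prior on $\Theta$, so $r(Q^\circ)\le R^*$.

**Proposition 3.1 (Change of Prior).** *For all priors $P,Q$,*
$$\eta R(\hat\theta_P,Q)\le \frac{\eta\, r(Q^\circ)}{1-\epsilon}+\mathrm{KL}(m_Q^1\|m_P^1)-\mathrm{KL}(m_Q^{1-\epsilon}\|m_P^{1-\epsilon}). \tag{2}$$

**Remark 3.1 (Constant Step Size).** Drop the last term and use $\mathrm{KL}(m_Q^1\|m_P^1)\le \mathrm{KL}(Q\|P)$. The Gibbs variational formula gives
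$$\int e^{\eta R(\hat\theta_P,\theta)}\,dP(\theta)\le e^{\eta R^*/(1-\epsilon)}.$$
So exponential weights can use the step size $\eta$ however large the risks are, as in the Blahut–Arimoto algorithm [16, 17]. On a set of $N$ points, it then controls the risk at those points to relative error $O(\epsilon)$ after about $\log N/(\epsilon^2R^*)$ rounds.

## 4 Finite Gaussian Sequence Model

Remark 3.1 is not enough, because a fine net of $\Theta$ can have $\log N\gg R^*$. This happens for two reasons. The diameter of $\Theta$ may be huge. Or $\Theta$ may have many directions in which nothing can be estimated: a ball of radius 10 has $R^*\le100$ in every dimension.

We handle the second difficulty by starting with coarse cells, each represented in the prior by its center. Within a cell we greedily select high-risk points whose displacements from the center have almost no positive correlation. If there are many such points, their mixture produces nearly the same data as the center, so the center represents them well. A point that is correlated with a selected displacement is passed to a new cell with a closer center. This can happen to it only $O(\epsilon^{-4})$ times. The update of the center is modelled on the enclosing-ball algorithm of Bădoiu and Clarkson [18].

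The algorithm takes an upper bound $\rho\ge\max\{R^*,1\}$ and sets
$$D^2=8\rho,\qquad b=\epsilon^2\rho,\qquad M=\lceil e^{D^2}/b\rceil,\qquad L=D^2+\log(M/b).$$
A *cell* is a compact set $A\subseteq\Theta$, together with a center $c_A$ and an integer depth $k_A$. Cells may overlap, and empty cells are discarded.

> **Algorithm 1: Cell splitting for statistical games**
>
> 1. Choose an inclusion-maximal set $\mathcal C\subseteq\Theta$ with pairwise distances at least $D$. For each $c\in\mathcal C$, create the cell $\Theta\cap\mathbb B(c,D)$ with center $c$ and depth $0$.
> 2. For $t=1,\dots,T$:
>    - Give each cell the weight $W_t(A)=\exp(\eta\max_A G_{t-1}-Lk_A)$.
>    - Let $P_t\propto\sum_A W_t(A)\,\delta_{c_A}$ and $\hat\theta_t=\hat\theta_{P_t}$.
>    - For each cell $A$ present at the start of the round, and for $j=1,\dots,M$ as long as $A$ is nonempty:
>      - Choose $\theta_j\in\arg\max_A G_t$ and put $v_j=\theta_j-c_A$.
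>      - Create the child $\{\theta\in A:\langle\theta-c_A,v_j\rangle\ge b\}$, with center $c_A+(b/D^2)v_j$ and depth $k_A+1$.
>      - Replace $A$ by $\{\theta\in A:\langle\theta-c_A,v_j\rangle\le b\}$, keeping its center and depth.
> 3. Output $\hat\theta_{\rm AVG}$.

**Theorem 4.1 (Dimension-Free Convergence).** *Let $\Theta$ be compact and convex, $\epsilon\in(0,1/2]$ and $\rho\ge\max\{R^*,1\}$. Run Algorithm 1 for $T=\lceil\epsilon^{-6}\log(1/\epsilon)\rceil$ rounds.*

1. *The output satisfies $\sup_{\theta\in\Theta}R(\hat\theta_{\rm AVG},\theta)\le R^*+C\epsilon\rho$.*
2. *The run determines $2T$ explicit, finitely supported priors, one of which has Bayes risk at least $R^*-C\epsilon\rho$.*
3. *The number of cells and the number of maximization calls are at most*
$$\big(4+2\,\mathrm{diam}(\Theta)/\sqrt\rho\big)^{50\rho}\exp\big(C\epsilon^{-4}(\rho+\log(1/\epsilon))\big).$$

The choice $\rho=d$ is always allowed. For relative error we use an upper bound on $R^*$ that is tight up to a universal factor. The local entropy of $\Theta$ supplies one [5, Theorem 2.11].

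**Corollary 4.1 (Exact Minimax Constant).** *Suppose $R^*$ is known up to a universal factor. For every compact convex $\Theta$ and $\epsilon\in(0,1/2]$, an estimator with worst-case risk at most $(1+\epsilon)R^*$ can be obtained in $O(\epsilon^{-12}\log(1/\epsilon))$ rounds. If $R^*\ge1$, then $O(\epsilon^{-6}\log(1/\epsilon))$ rounds suffice.*

**Remark 4.1 (Large Diameter).** The algorithm does nothing special about the diameter. The proof fixes a parameter and tracks only the weight near it. The negative term in (2) shows that this local weight grows at essentially the rate in Remark 3.1, however much weight lies far away.

**Remark 4.2 (What Is Counted).** One round would suffice if an LFP were given. Algorithm 1 never optimizes over priors: it builds them from maximizers of earlier risks and from inner products. The work within a round is exponential in $\rho$, and is partly sequential. Packings at the minimax scale, on which the constant-factor estimators rely, also have size exponential in $R^*$.

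## 5 Minimax Estimation via the Perturbed Leader

FTPL has the advantage that a sample from $P_t$ costs a single maximization call. We now show that it also converges in a dimension-free number of rounds in the regime $B\asymp\sqrt d$ studied in [7].

To cover regression as well, consider any model with densities $p_\theta$, $\theta\in\Theta\subseteq\mathbb B(0,B)$, and marginals $m_P=\int p_\theta\,dP$. Suppose that the oracle returns estimators $\hat\theta_P$ with continuous risks, and that for all $\theta,\theta',P,Q$,
$$\mathrm{KL}(p_\theta\|p_{\theta'})\le\tfrac J2\|\theta-\theta'\|^2,\qquad R(\hat\theta_P,Q)\le V+\kappa\,\mathrm{KL}(m_Q\|m_P). \tag{3}$$

> **Algorithm 2: FTPL with a quadratic perturbation**
>
> 1. Set $\tau=\kappa\sqrt{JT}$.
> 2. For $t=1,\dots,T$:
>    - For $\sigma=(z,u)\in\mathbb R^d\times\mathbb R$, let $\theta_t(\sigma)$ be a measurable choice of a point that maximizes, up to additive error $\alpha$,
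>    $$H_t(\sigma,\theta)=G_{t-1}(\theta)+\tau\Big(\langle z,\theta\rangle-\frac{u\|\theta\|^2}{2B}\Big)\quad\text{over }\theta\in\Theta.$$
>    - Let $P_t$ be the law of $\theta_t(\sigma)$ for $\sigma\sim\mathcal N(0,I_{d+1})$, and put $\hat\theta_t=\hat\theta_{P_t}$.
> 3. Output $\hat\theta_{\rm AVG}$.

The perturbation is linear in $(\theta,\|\theta\|^2)$. So this is the maximization oracle of [7], for the same model written with one redundant parameter.

**Theorem 5.1 (Perturbed Leader).** *Assume (3), and let $\omega=\mathbb E\max_{\theta\in\Theta}\langle z,\theta\rangle$ be the Gaussian width of $\Theta$. Then*
$$\sup_{\theta\in\Theta}R(\hat\theta_{\rm AVG},\theta)\le V+\alpha+\kappa\Big((2\omega+B)\sqrt{J/T}+JB^2/T\Big).$$

As in earlier analyses of FTPL [19, 11, 12], the proof compares consecutive leaders. It does not show that they are close in space. It shows that they generate similar *data*, which is all that (3) requires.

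**Corollary 5.1.** *In the Gaussian sequence model, let $B=K\sqrt d$, $J=1$, $\kappa=2/\epsilon$ and $T\ge K^2\epsilon^{-4}$. Then Algorithm 2 with the oracle of Definition 3.1 satisfies*
$$\sup_{\theta\in\Theta}R(\hat\theta_{\rm AVG},\theta)\le R^*+10\epsilon d+\alpha .$$

## 6 Linear Regression

We observe $(\mathbf X,Y)$ with $Y=\mathbf X\theta+\xi$. The entries of $\mathbf X\in\mathbb R^{n\times d}$ and $\xi\in\mathbb R^n$ are independent standard Gaussians, and $\theta$ lies in a compact convex set $\Theta\subseteq\mathbb B(0,B)$. The loss is $\|\hat\theta-\theta\|^2$, and $R^*$ now denotes the minimax risk of this model. We smooth as in Definition 3.1, adding noise to $Y$ and leaving $\mathbf X$ unchanged.

**Theorem 6.1.** *Let $n\ge2d$ and $T\ge nB^2/(d\epsilon^4)$. Then Algorithm 2 with $J=n$ and $\kappa=200/(\epsilon n)$ satisfies*
$$\sup_{\theta\in\Theta}R(\hat\theta_{\rm AVG},\theta)\le(1+2\epsilon)R^*+800\,\epsilon\,\frac dn+4B^2e^{-n/60}+\alpha .$$

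When $B$ and $n/d$ are bounded, this takes $O(\epsilon^{-4})$ rounds. The corresponding excess risk bound in [7], proved for the ball, is $\tilde O(B^2(B+1)\sqrt{n/T})$.

## 7 A Lower Bound for Label-Only Methods

Mirror ascent treats its support points as labels. We show that no method of this kind has a round bound depending only on $\epsilon$.

A *label-only method* knows a finite set $\mathcal S\subset\mathbb R^d$, but not which of the labels $1,\dots,N$ belongs to which point. In each round it submits a prior on the labels. It receives the $N$ risks of the ordinary or smoothed Bayes estimator of that prior, each to a stated accuracy. It may randomize, and it outputs a convex combination of the estimators it has requested. The following result is an analogue of Freund's lower bound for boosting [20].

**Proposition 7.1.** *For every integer $k\ge2$ there is a set $\mathcal S$ of $N\le k^{Ck}$ points with the following property. Assign the labels uniformly at random. There is a rule for reporting risks such that, for any label-only method using fewer than $k$ rounds, with probability at least $1/2$:*

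- *all reports are accurate to within $1/k$; and*
- *the worst-case risk of the output on $\mathcal S$ is at least $3/2$ times the minimax risk of $\mathrm{conv}(\mathcal S)$.*

By Corollary 4.1, Algorithm 1 run on $\mathrm{conv}(\mathcal S)$ beats this factor in a constant number of rounds.

## 8 Discussion

In the Gaussian sequence model, the number of rounds needed to approach the exact minimax constant depends only on the accuracy. Smoothed Bayes estimators remain good under large changes of the prior, and Euclidean geometry lets nature cover the parameter set in boundedly many such changes.

Several questions remain. We have not determined the best power of $1/\epsilon$, or whether unsmoothed Bayes estimators suffice. Theorem 5.1 gives a relative guarantee in boundedly many rounds only when $\omega$ and $B^2$ are $O(R^*)$. It would be useful to obtain Corollary 4.1 with one maximization call per sample. Finally, Proposition 3.1 uses the fact that the loss matches the geometry of the noise. Estimating a few coordinates, or a functional such as entropy, would need a different argument.

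## A Smoothed Bayes Estimators

### A.1 Proof of Proposition 3.1

For compactly supported priors, Verdú's identity [13] states that
$$\mathrm{KL}(m_Q^s\|m_P^s)=\frac12\int_0^s\mathbb E_Q\|\mu_P^u(X_u)-\mu_Q^u(X_u)\|^2\,du. \tag{4}$$
We recall why it holds in any dimension. Let $Y_u=u\theta+\mathsf W_u$, where $\mathsf W$ is a Brownian motion. Under the prior $P$, and in its own filtration, $Y$ is a Brownian motion with bounded drift $\mu_P^u(Y_u/\sqrt u)$. By Girsanov's theorem, the right side of (4) is the divergence between the two path laws on $[0,s]$. This equals the left side because $Y_s$ is sufficient for $\theta$.

Let $e_Q(s)=\mathbb E_Q\|\mu_Q^s(X_s)-\theta\|^2$. Jensen's inequality and the orthogonality of conditional expectation give
$$R(\hat\theta_P,Q)\le\frac1\epsilon\int_{1-\epsilon}^1\Big(e_Q(s)+\mathbb E_Q\|\mu_P^s(X_s)-\mu_Q^s(X_s)\|^2\Big)ds. \tag{5}$$
Adding noise cannot reduce Bayes risk, so $e_Q(s)\le e_Q(1-\epsilon)$ on this interval. Translation and rescaling give $e_Q(1-\epsilon)=r(Q^\circ)/(1-\epsilon)$. Multiply (5) by $\eta=\epsilon/2$ and apply (4) at $s=1$ and $s=1-\epsilon$. ∎

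## B Finite Gaussian Sequence Model

### B.1 Proof of Theorem 4.1

Set $\lambda=\epsilon^2\sqrt\rho$. Then $b\le\lambda D\le3b\le D^2/2$.

#### B.1.1 Intermediate Results

The first two lemmas follow the local entropy method of [1, 5].

**Lemma B.1 (Counting Centers).** *For $x\in\Theta$ and every integer $j\ge1$,*
$$|\mathcal C\cap\mathbb B(x,jD)|\le(4j)^{50\rho}.$$
*Consequently, $\sum_{c\in\mathcal C}e^{-\lambda\|c-x\|}\le e^{C\rho\log(1/\epsilon)}$.*

*Proof.* Let $a\ge D$, and take $n\ge2$ points of $\Theta\cap\mathbb B(x,2a)$ with pairwise distances at least $a$. Shrink them toward $x$ by the factor $D/a$. By convexity, this gives $D$-separated points in $\Theta\cap\mathbb B(x,2D)$. Under the uniform prior on them, the mutual information between $\theta$ and $X$ is at most $2D^2$. Fano's inequality gives
$$\rho\ge R^*\ge\frac{D^2}4\Big(1-\frac{2D^2+\log2}{\log n}\Big).$$
Since $D^2=8\rho$ and $\rho\ge1$, we get $\log n\le34\rho$.

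In particular, $|\mathcal C\cap\mathbb B(x,2D)|\le e^{34\rho}$. Also, $\Theta\cap\mathbb B(x,2a)$ is covered by at most $e^{34\rho}$ balls of radius $a$ centered in $\Theta$. Induction gives $|\mathcal C\cap\mathbb B(x,2^kD)|\le e^{34\rho k}$ for all $x\in\Theta$ and $k\ge1$. Taking $k=\lceil\log_2j\rceil+1\le\log_2(4j)$ proves the first claim.

For the second, group the centers into shells $(j-1)D\le\|c-x\|<jD$. Since $\sum_j a_j^\rho\le(\sum_j a_j)^\rho$ for nonnegative $a_j$, the sum is at most
$$\Big(\sum_{j\ge1}(4j)^{50}e^{-(j-1)\epsilon^2}\Big)^\rho\le(C\epsilon^{-102})^\rho. \qquad∎$$

**Lemma B.2 (Coarse Localization).** *There is a function $\psi:\mathbb R^d\to\mathcal C$ such that, for every $\theta\in\Theta$,*
$$\mathbb E_\theta\,e^{\lambda\|\psi(X_{1-\epsilon})-\theta\|}\le e^{Cb}.$$

*Proof.* Put $s=1-\epsilon\ge1/2$, and let $\psi(y)$ minimize $\|y-\sqrt s\,c\|$ over $c\in\mathcal C$. Choose $c_0\in\mathcal C$ with $\|c_0-\theta\|\le D$. Write $X_s=\sqrt s\,\theta+\xi$, where $\xi$ is standard Gaussian. If $\psi(X_s)=c$ and $\|c-\theta\|>D$, then
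$$\frac{\langle\xi,c-c_0\rangle}{\|c-c_0\|}\ge\frac{\sqrt s\,(\|c-\theta\|^2-\|c_0-\theta\|^2)}{2\|c-c_0\|}\ge\frac{\sqrt s}2\big(\|c-\theta\|-D\big).$$
Hence $\mathbb P_\theta(\psi(X_s)=c)\le\exp(-(\|c-\theta\|-D)_+^2/16)$ for every $c$. Summing over shells with Lemma B.1,
$$\mathbb E_\theta\, e^{\sqrt\rho\,\|\psi(X_s)-\theta\|}\le\Big(\sum_{j\ge1}(4j)^{50}e^{3j-(j-2)_+^2/2}\Big)^\rho\le e^{C\rho}.$$
Now apply Jensen's inequality to the concave function $y\mapsto y^{\epsilon^2}$. ∎

The next lemma is the local form of Remark 3.1. It also allows each atom of the prior to be replaced by a distribution that generates similar data.

**Lemma B.3 (Local Growth of Weights).** *Let $P=\sum_ip_i\delta_{c_i}$ be a finitely supported prior with all $p_i>0$. Let $\nu_i$ be priors on $\Theta\cap\mathbb B(c_i,D)$ such that $\mathrm{KL}(m^1_{\nu_i}\|\mathcal N(c_i,I))\le\beta$. Fix $x\in\Theta$, and define*
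$$u_i=p_ie^{-\lambda\|c_i-x\|},\qquad U=\sum_iu_i,\qquad U'=\sum_iu_ie^{\eta R(\hat\theta_P,\nu_i)}.$$
*Let $Q=\sum_iq_i\nu_i$, where $q_i=u_ie^{\eta R(\hat\theta_P,\nu_i)}/U'$. Then*
$$\log\frac{U'}U\le\frac{\eta\,r(Q^\circ)}{1-\epsilon}+\beta+Cb .$$

*Proof.* Put $\ell=\sum_iq_i\|c_i-x\|$. Taking logarithms in the definition of $q_i$ and averaging under $q$,
$$\log U'=\eta R(\hat\theta_P,Q)-\lambda\ell-\mathrm{KL}(q\|p). \tag{6}$$
Data processing and the chain rule, applied to the pair $(i,X)$, give
$$\mathrm{KL}(m_Q^1\|m_P^1)\le \mathrm{KL}(q\|p)+\beta. \tag{7}$$

Let $f=-\lambda\|\psi(X_{1-\epsilon})-x\|$. For $\theta$ in the support of $\nu_i$, we have $\|\psi-x\|\le\|\psi-\theta\|+D+\|c_i-x\|$. Lemma B.2 and Jensen's inequality therefore give $\mathbb E_Qf\ge-\lambda\ell-Cb$. Similarly, $\|\psi-x\|\ge\|c_i-x\|-\|\psi-c_i\|$ gives $\mathbb E_Pe^f\le Ue^{Cb}$. By the Donsker–Varadhan inequality,
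$$\mathrm{KL}(m_Q^{1-\epsilon}\|m_P^{1-\epsilon})\ge\mathbb E_Qf-\log\mathbb E_Pe^f\ge-\lambda\ell-\log U-Cb. \tag{8}$$
Substitute (7) and (8) in (2), and the result in (6). The terms $\lambda\ell$ and $\mathrm{KL}(q\|p)$ cancel. ∎

#### B.1.2 Main Argument

**Depth of the cells.** The cells always cover $\Theta$. Their centers lie in $\Theta$, since a new center is a convex combination of $c_A$ and $\theta_j$. We claim that
$$\|\theta-c_A\|^2\le D^2-k_Ab^2/D^2\qquad\text{for all }\theta\in A. \tag{9}$$
This holds initially and is preserved when a cell shrinks. For $\theta$ in a child, $\langle\theta-c_A,v_j\rangle\ge b$ and $\|v_j\|\le D$, so
$$\big\|\theta-c_A-(b/D^2)v_j\big\|^2\le\|\theta-c_A\|^2-2b^2/D^2+b^2/D^2 .$$
This proves (9). Thus every nonempty cell has depth at most $D^4/b^2=64\epsilon^{-4}$.

**The potential.** Let $x$ maximize $G_T$ over $\Theta$, and define
$$U_t=\sum_AW_t(A)\,e^{-\lambda\|c_A-x\|},\qquad 1\le t\le T+1,$$
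where the sum is over the cells present after $t-1$ rounds. We apply Lemma B.3 twice in each round, with $P=P_t$ and this $x$. These applications define $2T$ finitely supported priors $Q^\circ$. Let $\bar r\le R^*$ be the largest of their Bayes risks, and put $V=\bar r/(1-\epsilon)$.

Fix a round $t$. We bound separately the contributions to $U_{t+1}$ of the surviving cells and of the new cells.

**Surviving cells.** Suppose $A$ is still nonempty after its $M$ cuts. Let $\nu_A=M^{-1}\sum_j\delta_{\theta_j}$. By construction, $\langle v_i,v_j\rangle\le b$ for $i\ne j$. The second-moment calculation for Gaussian mixtures [21] gives
$$1+\chi^2\big(m^1_{\nu_A}\,\|\,\mathcal N(c_A,I)\big)=\frac1{M^2}\sum_{i,j}e^{\langle v_i,v_j\rangle}\le e^b+\frac{e^{D^2}}M\le e^b+b\le e^{2b}.$$
Since $\mathrm{KL}\le\log(1+\chi^2)$, the hypothesis of Lemma B.3 holds with $\beta=2b$. For a cell that does not survive, take $\nu_A=\delta_{c_A}$, which also satisfies it.

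Every point remaining in $A$ was available when each $\theta_j$ was chosen. Its value of $G_t$ is therefore at most
$$\frac1M\sum_jG_t(\theta_j)\le\max_AG_{t-1}+R(\hat\theta_t,\nu_A),$$
where the maximum is over $A$ as it was at the start of the round. So the new weight of the cell is at most $W_t(A)e^{\eta R(\hat\theta_t,\nu_A)}$. By Lemma B.3, the surviving cells contribute at most $e^{\eta V+Cb}U_t$.

**New cells.** The first point $\theta_1$ chosen in $A$ maximizes $G_t$ over all of $A$. Hence each of the at most $M$ children of $A$ has weight at most $e^{-L}W_t(A)e^{\eta R(\hat\theta_t,\theta_1)}$. Moving the center increases the localizing factor by at most $e^{\lambda D}\le e^{D^2/2}$.

Apply Lemma B.3 with $\nu_A=\delta_{\theta_1}$ and $\beta=D^2/2$. By the choice of $L$, the new cells contribute at most
$$Me^{-L}e^{D^2}e^{\eta V+Cb}U_t=b\,e^{\eta V+Cb}U_t .$$
Adding the two contributions and using $1+b\le e^b$,
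$$U_{t+1}\le e^{\eta V+Cb}\,U_t. \tag{10}$$

**Minimax estimator and LFP.** By Lemma B.1, $\log U_1\le C\rho\log(1/\epsilon)$. Some final cell contains $x$, and $0\le L\le C(\rho+\log(1/\epsilon))$. So (9) and the depth bound give
$$\log U_{T+1}\ge\eta G_T(x)-64\epsilon^{-4}L-\lambda D .$$
Together with (10), this yields
$$\frac{G_T(x)}T\le V+\frac{Cb}\eta+\frac{C\epsilon^{-4}\rho\log(1/\epsilon)}{\eta T}\le V+C\epsilon\rho .$$
Since $V\le\bar r+2\epsilon\rho$, inequality (1) and the choice of $x$ give
$$R^*\le\sup_{\theta\in\Theta}R(\hat\theta_{\rm AVG},\theta)\le\bar r+C\epsilon\rho\le R^*+C\epsilon\rho .$$
This proves parts 1 and 2.

**Number of calls.** Each cell has at most $TM$ children during the run. So at most $|\mathcal C|(1+TM)^{64\epsilon^{-4}}$ nonempty cells are created, and each needs at most $T(M+1)$ maximizations. We have $\log(1+TM)\le C(\rho+\log(1/\epsilon))$. Lemma B.1 with $j=\lfloor\mathrm{diam}(\Theta)/D\rfloor+1$ bounds $|\mathcal C|$ and gives part 3. ∎

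### B.2 Proof of Corollary 4.1

Let $\mathbb B(c,a)$ be the smallest ball containing $\Theta$. Its center is a convex combination of points of $\Theta$ on its boundary. So there is a prior $\nu$ with mean $c$ that is supported at distance $a$ from $c$. Under this prior, $I(\theta;X)\le a^2/2$. By Pinsker's inequality,
$$\mathbb E\|\mathbb E[\theta\mid X]-c\|^2\le4a^2\,\mathbb E\,\mathrm{TV}\big(\nu(\cdot\mid X),\nu\big)^2\le2a^2I(\theta;X)\le a^4 .$$
Hence $R^*\ge r(\nu)\ge a^2(1-a^2)$.

If $a^2\le\epsilon/2$, the constant estimator $c$ has worst-case risk $a^2\le(1+\epsilon)R^*$. Otherwise, shrink $\nu$ toward $c$ until its squared radius is $\epsilon/2$. The same calculation gives $R^*\ge\epsilon/4$.

In the second case, let $\rho_0$ be the known bound, with $R^*\le\rho_0\le CR^*$, and take $\rho=\max\{\rho_0,1\}$. Apply Theorem 4.1 with accuracy $\epsilon'=c_0\epsilon\rho_0/\rho$, for a small universal $c_0>0$. The excess risk is then at most $\epsilon R^*$. We always have $\epsilon'\ge c_0\epsilon^2/4$, and $\epsilon'=c_0\epsilon$ when $R^*\ge1$. ∎

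## C Minimax Estimation via the Perturbed Leader

### C.1 Proof of Theorem 5.1

Let $\Phi_t(\sigma)=\max_{\theta\in\Theta}H_t(\sigma,\theta)$ and $h=\sqrt{J/T}$, so that $\tau h=\kappa J$. Fix $t\le T$. Let $\theta'(\sigma)$ be a measurable exact maximizer of $H_{t+1}(\sigma,\cdot)$, and let $Q$ be its law. Define
$$S(\sigma)=\sigma+h\,(\theta'(\sigma),B),\qquad \theta''(\sigma)=\theta_t(S(\sigma)).$$

**Change in the potential.** For every $\theta$,
$$H_t(S(\sigma),\theta)=H_t(\sigma,\theta)+\frac{\kappa J}2\big(\|\theta'\|^2-\|\theta-\theta'\|^2\big).$$
The point $\theta''$ maximizes the left side up to $\alpha$. Comparing it with $\theta'$ gives
$$H_t(\sigma,\theta')\le H_t(\sigma,\theta'')-\frac{\kappa J}2\|\theta'-\theta''\|^2+\alpha.$$
Since $\Phi_{t+1}(\sigma)=H_t(\sigma,\theta')+R(\hat\theta_t,\theta')$, we obtain
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+R(\hat\theta_t,Q)-\frac{\kappa J}2\mathbb E\|\theta'-\theta''\|^2+\alpha. \tag{11}$$

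**Change in the data.** Fix $u$. Adding the optimality inequalities at $z_1$ and $z_2$ gives
$$\langle z_1-z_2,\ \theta'(z_1,u)-\theta'(z_2,u)\rangle\ge0 .$$
So $z\mapsto z+h\theta'(z,u)$ does not decrease distances. Its inverse is 1-Lipschitz on its range, and hence does not increase Lebesgue outer measure. The last coordinate of $S$ is a translation. By Fubini's theorem, $\int F(S(\sigma))\,d\sigma\le\int F(\sigma)\,d\sigma$ for every Borel function $F\ge0$.

Let $\gamma$ be the standard Gaussian density on $\mathbb R^{d+1}$. It follows that
$$m_{P_t}(y)\ge\int p_{\theta''(\sigma)}(y)\,\gamma(S(\sigma))\,d\sigma,\qquad\text{while}\qquad m_Q(y)=\int p_{\theta'(\sigma)}(y)\,\gamma(\sigma)\,d\sigma .$$
The log-sum inequality now gives
$$\mathrm{KL}(m_Q\|m_{P_t})\le\mathbb E\,\mathrm{KL}(p_{\theta'}\|p_{\theta''})+\tfrac12\mathbb E\big(\|S(\sigma)\|^2-\|\sigma\|^2\big).$$
The last term equals $h\,\mathbb E\langle z,\theta'\rangle+\frac{h^2}2(\mathbb E\|\theta'\|^2+B^2)$. Hence
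$$\mathrm{KL}(m_Q\|m_{P_t})\le\frac J2\mathbb E\|\theta'-\theta''\|^2+h\omega+h^2B^2. \tag{12}$$

**Conclusion.** Use (3) and (12) in (11). The squared distances cancel, leaving
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t+V+\alpha+\kappa(h\omega+h^2B^2).$$
We have $\mathbb E\Phi_1\le\tau(\omega+B)$. Since the perturbation has mean zero, $\mathbb E\Phi_{T+1}\ge\max_\Theta G_T$. Sum over $t$, divide by $T$, and use $\tau/T=\kappa h$ and (1). ∎

### C.2 Proof of Corollary 5.1

By Proposition 3.1, condition (3) holds with $J=1$, $\kappa=2/\epsilon$ and $V=R^*/(1-\epsilon)\le R^*+2\epsilon d$. Also, $\omega\le B\sqrt d=Kd$. The last term of Theorem 5.1 is therefore at most $(2/\epsilon)(3\epsilon^2d+\epsilon^4d)\le8\epsilon d$. ∎

## D Linear Regression

### D.1 Proof of Theorem 6.1

The first condition in (3) holds with $J=n$. For the second, inequality (5) remains valid, with posterior means computed from $(\mathbf X,Y_s)$, where $Y_s$ is the smoothed response. Adding $(1-\sqrt s)\mathbf X\theta_0$ to $Y_s$ gives a regression problem with parameter $\theta_0+\sqrt s(\theta-\theta_0)\in\Theta$. So $e_Q(s)\le R^*/s$.

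Apply (4) conditionally on $\mathbf X$ to the mean vector $\mathbf X\theta$, and average over $\mathbf X$. This gives
$$\int_0^1\mathbb E_Q\|\mathbf X(\mu_P^s-\mu_Q^s)\|^2\,ds=2\,\mathrm{KL}(m_Q\|m_P).$$
The smallest singular value of $\mathbf X$ is at least $\sqrt n-\sqrt d-y$, except with probability $e^{-y^2/2}$ [22, Theorem II.13]. Taking $y=0.19\sqrt n$, it is at least $\sqrt n/10$, except with probability $e^{-n/60}$. On the exceptional event we use $\|\mu_P^s-\mu_Q^s\|\le2B$. Thus (3) holds with
$$V=\frac{R^*}{1-\epsilon}+4B^2e^{-n/60},\qquad\kappa=\frac{200}{\epsilon n}.$$
Finally, $2\omega+B\le3B\sqrt d$ and $nB^2/T\le\epsilon^4d$. So the last term of Theorem 5.1 is at most $4\kappa\epsilon^2d=800\epsilon d/n$. ∎

## E Label-Only Methods

### E.1 Proof of Proposition 7.1

**The set.** Let $a^2=200\log k$ and $K=k^{C_0}$, for a large universal integer $C_0$. Form $k$ groups, where group $j$ has $K^{k-j}$ points. Point $i$ of group $j$ is $a(e_j+f_i)$, where all the vectors $e_j$ and $f_i$ are orthonormal and each point has its own $f_i$. The resulting set $\mathcal S$ has at most $K^k$ points and diameter $2a$.

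On $\mathrm{conv}(\mathcal S)$, estimate the $f$-coordinates by zero, and the $e$-coordinates by projection onto $\mathrm{conv}\{ae_j\}$. The first part has loss at most $a^2$. With $\xi=X-\theta$, the second part satisfies $\|\hat\theta_e-\theta_e\|^2\le\langle\xi,\hat\theta_e-\theta_e\rangle$, whose expectation is at most $a\sqrt{2\log k}$. So the minimax risk is at most $1.1a^2$.

**The reports.** In round $t<k$, let $P'$ be the submitted prior $P$ conditioned on groups $1,\dots,t$. Report the risks of the estimator for $P'$. If these groups have zero mass, report zeros.

The estimator for $P'$ depends only on the coordinates of the first $t$ groups, and takes values in their span. Its risk is therefore the same at all later points. So the report is determined by $P$ and by the label sets of groups $1,\dots,t$.

Condition on the method's randomness and on the label sets of groups $1,\dots,t-1$. The prior of round $t$ is then fixed. Each remaining label belongs to a group after $t$ with probability at most $1/K$. By Markov's inequality and a union bound, with probability at least $1/2$, the mass $p$ of the later groups is at most $2k/K$ in every round. Assume this event holds.

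**Accuracy and risk.** For $\theta,\theta',\theta''\in\mathcal S$, the likelihood ratio of $\theta'$ to $\theta''$ based on $X_s$ has expectation
$$e^{s\langle\theta-\theta'',\,\theta'-\theta''\rangle}\le e^{4a^2}=k^{800}$$
under $\theta$. By convexity of $y\mapsto1/y$, the expected posterior mass of the later groups is at most $\zeta=k^{800}\cdot2k/(K-2k)$. So the estimators for $P$ and $P'$ differ by at most $2a\zeta$ in expected norm. Both take values in $\mathrm{conv}(\mathcal S)$, so their risks differ by at most $8a^2\zeta$. This is at most $1/k$ when $C_0$ is large, so the reports are accurate.

The same comparison applies to any convex combination of these estimators. Every estimator for a conditioned prior takes values orthogonal to the single point of group $k$, which has squared norm $2a^2$. The risk of the output at that point is thus at least $2a^2-1/k\ge\frac32(1.1a^2)$. ∎
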